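# Tight Bounds for Non-Adaptive Reductions Between Furthest and Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Indyk (SODA 2000) reduced $(1+\epsilon)$-approximate furthest neighbor search in Hamming space to $(1+\epsilon/6)$-approximate nearest neighbor search, for $\epsilon\le 2$, and asked for a better reduction. We study non-adaptive reductions which answer with a point returned by the oracle, read at most $n^{0.99}$ other bits about the $n$-point database, and have overhead $n^{o(1)}$.

Among such reductions whose maps do not depend on the database, Indyk's is optimal for every approximation factor; in particular, the constant 6 cannot be lowered. For reductions from nearest to furthest neighbor, the same trade-off is optimal even with arbitrary data-dependent preprocessing. From furthest to nearest neighbor such preprocessing does help, and we show that the known enclosing ball method is optimal for Euclidean oracles. In each case, any fixed improvement requires overhead $n^{\Omega(1)}$. The bounds are unconditional, and all of them follow from a counting lemma for bipartite graphs in the noisy cube.

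## 1 Introduction

In the Hamming cube, the point furthest from a query is the point nearest to the complement of the query. Exact furthest neighbor search (FNS) and exact nearest neighbor search (NNS) are therefore the same problem. Complementation does not preserve ratios of distances, however, so it does not identify their approximate versions.

Indyk [10] connected the approximate versions by hashing the coordinates before complementing them. His method reduces $c$-FNS to $E$-NNS for every $E$ below

$$\Phi(c)=\max_{0\le x\le 1}\frac{1+x}{1+x^c}.$$

A larger $E$ is better, since it asks less of the nearest neighbor data structure. Much of the gap is lost in this reduction: $\Phi(3)=4/3$, and $\Phi(1+\epsilon)\le 1+0.279\epsilon$ for all $\epsilon>0$. Improving the reduction is one of the open problems of [10].

Later work concentrated on algorithms. Goel, Indyk and Varadarajan [6] gave a Euclidean reduction which inspects the database and uses reflection through the center of its enclosing ball. Indyk [11] gave a direct algorithm for FNS. Recently Hajiaghayi and Monemizadeh [7] improved its exponent by a sharper reduction to angular search, whose gap corresponds to $E=1/(2-c)$ in terms of squared distances. The lower bounds closest to our subject concern the exponents of hashing schemes [15, 1, 2]. We know of no earlier work determining how much of the approximation factor a reduction must lose.

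**Our results.** We consider reductions which may preprocess the database in any way, store many images of each point, and divide the images among many instances of the target problem. A query reads up to $n^{0.99}$ bits of advice, makes non-adaptive calls to an oracle, and answers with one of the returned points. The *overhead* bounds the number of calls, the replication of the data, and the dimension and coordinates of the images. A reduction is *oblivious* if it uses no advice and its maps do not depend on the database, as in [10].

Inputs lie in the Hamming cube. Distances between images are squared Euclidean, which includes Hamming distances as a special case. We show that overhead $n^{\Omega(1)}$ is necessary, already in dimension $O(\log n)$, for:

- oblivious reductions from $c$-FNS to $E$-NNS, when $E>\Phi(c)$ (Theorem 1);
- all reductions from $c$-NNS to $E$-FNS, when $E>\Phi(c)$ (Theorem 2);
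- all reductions from $c$-FNS to $E$-NNS, when $1<c<2$ and $E>1/(2-c)$ (Theorem 3).

The three thresholds are exact. Below each of them, overhead $\mathrm{poly}(d,\log n)$ suffices in dimension $d$, with a Hamming oracle in the first two cases and a Euclidean oracle in the third. These matching reductions are essentially those of [10] and [6, 7]; our contribution is the lower bounds.

Thus the curve obtained numerically in [10] is the true limit for oblivious reductions. The results also separate the two directions. If a reduction can see the data, $(1+\epsilon)$-FNS reduces to NNS with factor about $1+\epsilon$ in squared distances. In the other direction, $(1+\epsilon)$-NNS still requires FNS with factor at most $1+0.279\epsilon$.

Non-adaptivity appears hard to remove. An instance with a single point can serve as a memory cell holding the label of that point, so adaptive reductions can simulate general cell-probe data structures. Polynomial lower bounds on the query time of such structures are a long-standing open problem (see [5]).

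**Our techniques.** A short Fourier calculation shows that no pair of maps beats $\Phi(c)$ on *all* pairs of points. This says little about reductions. A reduction making $T$ calls only needs each call to be useful with probability about $1/T$, and its maps may behave arbitrarily on the remaining pairs.

We therefore confine the Fourier obstruction to a bipartite graph of constant size, and find many copies of this graph among the few pairs on which the maps work. The copies must have prescribed distances on the non-edges as well as on the edges. Our main tool is a counting lemma which provides them, with polynomial loss, for every bipartite graph. It starts from a distribution of copies which is easy to count, and deforms it by changing the correlation of two non-adjacent vertices at a time. Each step uses reverse hypercontractivity [3, 14]. Repeated conditioning was used for related hitting problems in product spaces in [8, 9].

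To handle data-dependent preprocessing we use random sampling, in the spirit of Clarkson [4]. A small sample of the stored images screens out the calls which have many competing answers. The sample has a short description, so we can take a union bound over all possible samples.

## 2 Preliminaries

**Notation:** We write $h(x,y)$ for the Hamming distance, and $D(z,z')=\|z-z'\|_2^2$. Approximation factors refer to $h$ for inputs and to $D$ for their images. The two agree on binary vectors; on general vectors, factor $E$ for $D$ means Euclidean factor $\sqrt E$. The numbers $c$ and $E$ are constants, and all other constants may depend on them.

For $x\in\{0,1\}^d$, let $N_a(x)$ be the distribution obtained by flipping each bit of $x$ independently with probability $a$. Let $\mu_a$ be the distribution of $(x,y)$, where $x$ is uniform and $y\sim N_a(x)$. It is symmetric in $x$ and $y$.

**Definition 1 (Valid answers)** *Let $P=(p_1,\dots,p_n)$ be a database and $q$ a query. An index $i$ is* valid *for $c$-NNS if $h(p_i,q)\le c\min_j h(p_j,q)$, and for $c$-FNS if $h(p_i,q)\ge \max_j h(p_j,q)/c$. The same definitions apply to $D$.*

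**Definition 2 (Reduction with overhead $T$)** *A* site *consists of a bucket number in $[nT]$ and a vector in $\{0,\dots,T\}^T$. An* item *is a site with a label in $[n]$. A reduction consists of two algorithms, which share a random string and have no bound on their running time:*

- *the preprocessing reads $P$, and outputs at most $nT$ items and at most $n^{0.99}$ bits of advice;*
- *the query algorithm reads $q$ and the advice, and outputs $T$ sites, called the* calls.

*For each call, the oracle solves the target problem among the items in the bucket of the call, and returns the label of a valid item (or nothing, if the bucket is empty). The reduction* succeeds *if, whichever valid items the oracle chooses, some returned label is valid for $(P,q)$. Its* success probability *is the minimum, over $(P,q)$, of the probability that it succeeds.*

**Definition 3 (Oblivious reduction)** *A reduction is* oblivious *if it uses no advice, and the random string determines partial maps $f_1,\dots,f_T$ from $\{0,1\}^d$ to sites such that the items with label $i$ are the defined values among $f_1(p_i),\dots,f_T(p_i)$.*

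Fix a scale $r\ge0$, and let $z,z'$ be sites in the same bucket.

- For an $E$-NNS oracle, $z$ *hits* $z'$ if $D(z,z')\le r$, and $z$ *competes for* $z'$ if $D(z,z')\le Er$.
- For an $E$-FNS oracle, $z$ *hits* $z'$ if $D(z,z')\ge r$, and $z$ *competes for* $z'$ if $D(z,z')\ge r/E$.

Both relations are false if the buckets differ or one of the sites is undefined. A label $i$ *wins* a call at scale $r$ if an item labelled $i$ hits the call and no item with another label competes for it.

**Fact 1** *If $i$ is the only valid answer for $(P,q)$ and the reduction succeeds, then $i$ wins some call at some scale $r\in\{0,\dots,T^3\}$.*

*Proof.* Some call has a nonempty bucket in which every valid item is labelled $i$, since otherwise the oracle could avoid $i$ in all calls. Let $r$ be the exact optimal distance for this call. An optimal item hits the call, and the competing items are exactly the valid ones. $\square$

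**Fact 2** *The function $\Phi$ is continuous on $[1,\infty)$, and $\Phi(3)=4/3$. The ratio $(\Phi(1+\epsilon)-1)/\epsilon$ is non-increasing, and tends to $\max_{\delta>0}\delta/(1+e^\delta)=0.2784\ldots$ as $\epsilon\to0$.*

*Proof.* The expression defining $\Phi$ is jointly continuous in $x\in[0,1]$ and $c\ge1$. For $c=3$ it equals $1/(1-x+x^2)$, which is largest at $x=1/2$. For $x=e^{-\delta}$ it is a concave function of $c$, with value 1 and derivative $\delta/(1+e^\delta)$ at $c=1$. Its difference quotients at $c=1$ therefore increase to this derivative as $\epsilon$ decreases to 0. Now take the supremum over $\delta$. $\square$

Padding with zeros turns a reduction for one dimension into a reduction for any smaller dimension. It therefore suffices to prove each lower bound for one value $d=\lceil L\ln n\rceil$.

## 3 Counting bipartite graphs in the noisy cube

Let $0<a<1$, and let $H$ be a finite bipartite graph with sides $U,V$ and no isolated vertices. Call a distribution $\nu$ on $\{0,1\}^{U\cup V}$ *admissible* if

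- every string has positive probability, and
- for each edge, the bits at its two ends are uniform and differ with probability $a$.

Taking $d$ independent samples from $\nu$ assigns a point $X_w\in\{0,1\}^d$ to each vertex $w$. For $G\subseteq\{0,1\}^d\times\{0,1\}^d$, let $\Omega_G$ be the event that $(X_u,X_v)\in G$ for every edge $uv$, where $u\in U$ and $v\in V$.

In this section we bound $\nu^d(\Omega_G)$ from below by a fixed power of $\mu_a(G)$. There are three steps:

1. Prove the bound for one particular admissible distribution $\nu_0$.
2. Show that changing the correlation of two non-adjacent vertices costs only a constant power.
3. Pass from $\nu_0$ to $\nu$ by a constant number of such changes.

**A starting distribution.** Let $s=\sqrt{|1-2a|}<1$. Choose a uniform bit and give each vertex an independent noisy copy of it. On $U$ the flip probability is $(1-s)/2$. On $V$ it is $(1-s)/2$ if $a\le1/2$, and $(1+s)/2$ otherwise. This defines an admissible distribution $\nu_0$.

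Condition on the $d$ hidden bits. The points $X_u$ are then independent copies of a random point $X$, and the points $X_v$ are independent copies of a random point $Y$, independent of $X$. The probability that *all* pairs in $U\times V$ land in $G$ is

$$\mathbb E_{(X_u)}\Big[\Pr_Y[\forall u:(X_u,Y)\in G]^{|V|}\Big]\ \ge\ \Big(\mathbb E_Y\Big[\Pr_X[(X,Y)\in G]^{|U|}\Big]\Big)^{|V|}\ \ge\ \Pr[(X,Y)\in G]^{|U||V|},$$

by Jensen's inequality. Averaging over the hidden bits and using Jensen's inequality again gives

$$\nu_0^d(\Omega_G)\ge\mu_a(G)^{|U||V|}.\tag{1}$$

**Changing one correlation.** We need the following form of reverse hypercontractivity (compare [3, 14]). Since our coordinates are not identically distributed, we include a proof, which uses Marton's coupling method [13].

**Fact 3** *Let $(X_i,Y_i)$, $i\in[d]$, be independent pairs of bits, each taking each of its four values with probability at least $\tau>0$. Then for all $A,B\subseteq\{0,1\}^d$,*

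$$\Pr[X\in A,\ Y\in B]\ge\big(\Pr[X\in A]\Pr[Y\in B]\big)^{2/\tau}.$$

*Proof.* Consider first one pair, with law $\pi$ and marginals $\pi_1,\pi_2$. Let $\pi_1',\pi_2'$ be laws on $\{0,1\}$ at total variation distances $\delta_1,\delta_2$ from these marginals. Sample from $\pi$ and modify each bit by an optimal coupling. The resulting law $\pi'$ has marginals $\pi_1',\pi_2'$ and is within total variation distance $\delta_1+\delta_2$ of $\pi$. Hence its relative entropy satisfies

$$\mathrm{KL}(\pi'\|\pi)\le\sum\frac{(\pi'-\pi)^2}{\pi}\le\frac{2(\delta_1+\delta_2)^2}{\tau}\le\frac2\tau\Big(\mathrm{KL}(\pi_1'\|\pi_1)+\mathrm{KL}(\pi_2'\|\pi_2)\Big).$$

The last step uses Pinsker's inequality $2\delta_j^2\le \mathrm{KL}(\pi_j'\|\pi_j)$.

We may assume that $A$ and $B$ are nonempty. Let $X'$ have the law of $X$ given $X\in A$, and let $Y'$ have the law of $Y$ given $Y\in B$. Generate them together, one coordinate at a time. At step $i$, apply the above construction to the law of $X_i'$ given $X_{<i}'$ and the law of $Y'_i$ given $Y'_{<i}$. By the chain rule,

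$$\mathrm{KL}\big((X',Y')\|(X,Y)\big)\le\frac2\tau\Big(\mathrm{KL}(X'\|X)+\mathrm{KL}(Y'\|Y)\Big)=\frac2\tau\ln\frac1{\Pr[X\in A]\Pr[Y\in B]}.$$

Since $(X',Y')$ is supported on $A\times B$, the left side is at least $-\ln\Pr[X\in A,Y\in B]$. $\square$

For $S\subseteq U\cup V$, let $\chi_S(x)=(-1)^{\sum_{w\in S}x_w}$. Suppose that two distributions $\nu',\nu''$ give every string probability at least $\tau$, and that $\nu''-\nu'$ is a multiple of $\chi_S$, where $S$ contains two non-adjacent vertices $w,w'$. We claim that

$$(\nu'')^d(\Omega_G)\ge\big((\nu')^d(\Omega_G)\big)^{4/\tau}.\tag{2}$$

Summing $\chi_S$ over the bit at $w$ gives zero, and the same holds for $w'$. So $\nu'$ and $\nu''$ have the same marginal once either vertex is removed. Let $R$ be the collection of points at all vertices other than $w,w'$. The law of $R$ is the same under both distributions, and so are the separate conditional laws of $X_w$ and of $X_{w'}$ given $R$.

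No edge joins $w$ to $w'$. Hence, given $R$, the event $\Omega_G$ has the form $\{X_w\in A,\ X_{w'}\in B\}$. Given $R$, the $d$ pairs of bits at $w,w'$ are independent and take each value with probability at least $\tau$. Fact 3 yields

$$\Pr_{\nu''}[\Omega_G\mid R]\ge\big(\Pr[X_w\in A\mid R]\,\Pr[X_{w'}\in B\mid R]\big)^{2/\tau}\ge\Pr_{\nu'}[\Omega_G\mid R]^{4/\tau}.$$

Averaging over $R$ and applying Jensen's inequality proves (2).

**Connecting the distributions.** Let $\nu$ be admissible, and expand $\nu-\nu_0=\sum_S e_S\chi_S$. The two distributions have the same marginals on vertices and edges, so $e_S=0$ when $S$ is empty, a single vertex, or an edge. Every other $S$ contains two non-adjacent vertices, because $H$ has no triangle.

Let $2\tau$ be the smallest probability of a string under $\nu$ or $\nu_0$, and choose an integer $N>\sum_S|e_S|/\tau$. Start from $\nu_0$ and perform $N$ rounds, each of which adds the functions $e_S\chi_S/N$ one after another. The process ends at $\nu$.

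Each intermediate function sums to 1 and is pointwise within $\tau$ of a convex combination of $\nu_0$ and $\nu$. It is therefore a distribution with all probabilities at least $\tau$, and (2) applies to every step. The number of steps does not depend on $d$ or $G$. Together with (1), this proves the counting lemma.

**Lemma 1** *For every $H$ and every admissible $\nu$ there is a constant $C$ such that $\nu^d(\Omega_G)\ge\mu_a(G)^C$ for all $d$ and all $G\subseteq\{0,1\}^d\times\{0,1\}^d$.*

## 4 Hits force competitors

In this section we construct the graphs to which Lemma 1 is applied. We conclude that maps which often produce hits at one noise rate must often produce competitors at another.

**Two inequalities.** Let $Q\ge3$, and let $\varphi,\psi$ be maps from $\mathbb Z_Q^k$ to a Euclidean space. Let $\Delta_j$ be the average of $D(\varphi(u),\psi(v))$ over pairs with $h(u,v)=j$. We show that for $1\le j<l\le k$,

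$$\Delta_j\le\frac{Q}{Q-2}\Big(1+\frac{l^2}{k}\Big)\Phi(l/j)\,\Delta_l,\tag{3}$$

$$\Delta_k\le\frac Q{Q-2}\cdot\frac kj\,\Delta_j.\tag{4}$$

For a character $\chi$ of $\mathbb Z_Q^k$, let $\lambda_j(\chi)$ be its average over vectors with exactly $j$ nonzero coordinates. This number is real, and Parseval's identity gives

$$\Delta_j=\sum_\chi\Big(\frac{1+\lambda_j(\chi)}2\,\|\hat\varphi(\chi)-\hat\psi(\chi)\|^2+\frac{1-\lambda_j(\chi)}2\,\|\hat\varphi(\chi)+\hat\psi(\chi)\|^2\Big).$$

It suffices to compare the weights $1\pm\lambda_j(\chi)$ for each character separately.

Suppose that $\chi$ depends on exactly $s$ coordinates. Let $\pi_j$ be the probability that a random $j$-element subset of $[k]$ avoids them. A nontrivial character of $\mathbb Z_Q$ has average $-1/(Q-1)$ over the nonzero elements. Therefore $|\lambda_j(\chi)-\pi_j|\le(1-\pi_j)/(Q-1)$, and for either sign,

$$\frac{Q-2}{Q-1}(1\pm\pi_j)\le1\pm\lambda_j(\chi)\le\frac Q{Q-1}(1\pm\pi_j).$$

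At the cost of the factor $Q/(Q-2)$, we can thus compare the numbers $1\pm\pi_j$ instead.

For (3), we have $1-\pi_j\le1-\pi_l$, which handles the minus sign. For the plus sign, put $t=1-s/k$. Comparing sampling with and without replacement gives $\pi_j\le t^j$ and $t^l\le\pi_l+l^2/k$. Hence

$$1+\pi_j\le1+t^j\le\Phi(l/j)(1+t^l)\le\Phi(l/j)(1+l^2/k)(1+\pi_l).$$

For (4), if $s=0$ then $\pi_j=\pi_k=1$. If $s\ge1$, then $\pi_k=0$ and $\pi_j\le1-j/k$, so $1\pm\pi_k=1\le(k/j)(1\pm\pi_j)$.

**Placing the points in the cube.** Let $U$ and $V$ be two copies of $\mathbb Z_Q^k$, and let $0<\xi<1$. Define a distribution $\nu$ on $\{0,1\}^{U\cup V}$ as follows.

- With probability $\xi$, all bits are independent and uniform.
- Otherwise, choose a uniform $i\in[k]$ and a uniform coloring of $\mathbb Z_Q$ by 0 and 1. Give each vertex the color of its $i$th coordinate.

Every string has positive probability, and every bit is uniform. If $u\in U$ and $v\in V$ satisfy $h(u,v)=m$, their bits differ with probability

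$$\rho_m=\frac{(1-\xi)m/k+\xi}{2}.$$

**Choosing the parameters.** We designate the pairs in $U\times V$ at one distance as *edges*, and the pairs at another distance as *tests*. Let $a$ and $b$ be the probabilities that the two bits differ on an edge and on a test, respectively. There are three settings, one for each theorem.

| Setting | Assumption | Oracle | Edge distance | Test distance | Noise rates |
|---|---|---|---|---|---|
| I | $c>1$, $E>\Phi(c)$ | $E$-NNS | $l$ | $j$ | $a>cb$ |
| II | $c>1$, $E>\Phi(c)$ | $E$-FNS | $j$ | $l$ | $ca<b<1/2$ |
| III | $1<c<2$, $E>1/(2-c)$ | $E$-NNS | $j$ | $k$ | $a>cb$, $b=1/2$ |

In settings I and II, use continuity of $\Phi$ to choose integers $j,l$ with $l/j>c$ and $\Phi(l/j)<E$. Choose $k>l$ and $Q$ so large that (3) gives $\Delta_j\le E\Delta_l$. Then choose $\xi$ so small that $\rho_l>c\rho_j$.

In setting III, choose $j,k$ with $1/E<j/k<2-c$. Choose $Q$ so large that (4) gives $\Delta_k\le E\Delta_j$. In this setting we also complement all bits on $V$. Then $b=1-\rho_k=1/2$, and $a=1-\rho_j>c/2$ for small $\xi$.

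In each setting, $\nu$ is admissible for the graph $H$ formed by the edges. This graph is connected. Indeed, since $Q\ge3$, two vertices of $U$ which differ in one coordinate have a common neighbor, which takes a third value in that coordinate. Also, every vertex of $V$ has a neighbor.

**Applying the counting lemma.** Fix a scale $r$ and partial maps $f,g$ from $\{0,1\}^d$ to sites. Put

$$G=\{(x,y):f(x)\text{ hits }g(y)\},\qquad B=\{(x,y):f(x)\text{ competes for }g(y)\}.$$

Suppose that $\Omega_G$ occurs. Then all sites $f(X_u)$ and $g(X_v)$ are defined, and they lie in one bucket because $H$ is connected. Let $\varphi(u)$ and $\psi(v)$ be their vectors.

In settings I and III, every edge has $D\le r$, so the average of $D$ over the tests is at most $Er$. In setting II, every edge has $D\ge r$, so the average over the tests is at least $r/E$. In all cases, some test $(u,v)$ satisfies $(X_u,X_v)\in B$.

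For each test, the pair $(X_u,X_v)$ has distribution $\mu_b$. Thus $\nu^d(\Omega_G)$ is at most $\mu_b(B)$ times the number of tests. Combining this with Lemma 1, and enlarging $C$, gives the following.

**Lemma 2** *In each setting there is a constant $C\ge1$, depending only on $c$ and $E$, such that for every dimension, overhead and scale, and all partial maps $f,g$ from the cube to sites,*

$$\Pr_{(x,y)\sim\mu_a}[f(x)\text{ hits }g(y)]\le\Big(C\Pr_{(x,y)\sim\mu_b}[f(x)\text{ competes for }g(y)]\Big)^{1/C}.$$

## 5 Oblivious reductions

In this section we show that the trade-off of [10] is optimal for oblivious reductions. Take $a,b,C$ from setting I.

**The instance.** Choose $\eta>0$ with $a-\eta>c(b+\eta)$, and let $d=\lceil\eta^{-2}\ln n\rceil$. Choose $q$ uniformly. Then choose $p_1\sim N_a(q)$ and $p_2,\dots,p_n\sim N_b(q)$ independently.

By Hoeffding's inequality, with probability at least $1-1/n$ we have $h(p_1,q)\ge(a-\eta)d$ and $h(p_i,q)\le(b+\eta)d$ for all $i\ge2$. In this case 1 is the only valid answer for $c$-FNS.

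**The probability of winning.** Fix the random string of the reduction. Fix also one of its $T$ data maps $f$, one of its $T$ calls $g$ (viewed as a function of the query), and a scale $r$. We bound the probability that $f(p_1)$ hits $g(q)$ while none of $f(p_2),\dots,f(p_n)$ competes for it.

Call a query $y$ *quiet* if

$$\Pr_{x\sim N_b(y)}[f(x)\text{ competes for }g(y)]\le n^{-1/2}.$$

If $q$ is not quiet, the probability that none of the other $n-1$ points competes is at most $(1-n^{-1/2})^{n-1}\le e^{-\sqrt n/2}$. For the quiet queries, apply Lemma 2 to $f$ and the restriction of $g$ to these queries. It shows that the probability that $q$ is quiet and $f(p_1)$ hits $g(q)$ is at most $(Cn^{-1/2})^{1/C}$.

By Fact 1 and a union bound over $f$, $g$ and $r$, the reduction succeeds on our random instance with probability at most

$$\frac1n+T^2(T^3+1)\Big(e^{-\sqrt n/2}+(Cn^{-1/2})^{1/C}\Big).$$

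For $\gamma=1/(20C)$ and $T\le n^\gamma$, this is $O(n^{-5\gamma})$. The bound holds for every random string. By averaging, it also holds for some fixed instance when the string is random. We have proved the first lower bound.

**Theorem 1** *Let $c>1$ and $E>\Phi(c)$. There are $\gamma,L>0$ such that, for all sufficiently large $n$ and all $d\ge L\ln n$, every oblivious reduction from $c$-FNS in $\{0,1\}^d$ to $E$-NNS with overhead at most $n^\gamma$ has success probability at most $n^{-\gamma}$.*

Since $\Phi(3)=1+2/6$, no oblivious reduction with overhead $n^{o(1)}$ can replace the constant 6 of [10, Theorem 2] by a smaller one.

## 6 Data-dependent reductions

In this section the items may depend arbitrarily on the whole database. The previous instance is then of no use, since its database reveals the query. We use a uniformly random database instead, and treat settings II and III together. The proof has three steps:

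1. Choose the dimension so that the answer is unique, while noise of rate $b$ is spread widely over the cube.
2. Show that few database points can be served well by any query map with a short description.
3. Use a sample of the items to show that the useful calls are captured by such a map.

**The instance.** Choose $p_1,\dots,p_n$ independently and uniformly. Choose $i\in[n]$ uniformly, and let $q\sim N_a(p_i)$. We claim that there are constants $L$ and $0<\kappa\le0.01$ such that, for large $n$ and $d=\lceil L\ln n\rceil$:

- **(P1)** With probability at least $1-n^{-\kappa}$, the index $i$ is the only valid answer. This refers to $c$-NNS in setting II and to $c$-FNS in setting III.
- **(P2)** For every $x$, the points to which $N_b(x)$ assigns probability greater than $n^{1-\kappa}2^{-d}$ have total probability at most $n^{-\kappa}$ under $N_b(x)$.

In setting III we have $b=1/2$, so $N_b(x)$ is uniform and (P2) is immediate. The distance from $q$ to each point other than $p_i$ is binomial with mean $bd$. Since $a>cb$, (P1) follows as in Section 5.

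In setting II, let $I(t)=\ln2+t\ln t+(1-t)\ln(1-t)$. This function is positive and strictly decreasing on $(0,1/2)$. Choose $a'>a$ and $b'$ with $ca'<b'<b$, and then choose $L$ with

$$L\,I(b)<1<L\,I(b').$$

By the Chernoff bound, the probability that some point other than $p_i$ is within distance $b'd$ of $q$ is at most $ne^{-I(b')d}=n^{-\Omega(1)}$. Also, $h(p_i,q)\le a'd$ except with probability $n^{-\Omega(1)}$. This gives (P1) for small $\kappa$.

For (P2), draw $y\sim N_b(x)$ and let $w(y)$ be its probability. Then $\ln(2^dw(y))$ is a sum of $d$ independent bounded variables, each with mean $I(b)$. Choose $\eta>0$ with $L(I(b)+\eta)<1$. By Hoeffding's inequality, the sum exceeds $(I(b)+\eta)d$ with probability $n^{-\Omega(1)}$. This gives (P2) for small $\kappa$.

Let $C$ be the constant of Lemma 2, and set

$$K=n^{\kappa/2},\qquad\delta=n^{-\kappa/4},\qquad\alpha=(C\delta)^{1/(2C)},\qquad\gamma=\frac{\kappa}{100C}.$$

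Note that $n^{-\kappa/(8C)}\le\alpha\le2n^{-\kappa/(8C)}$, and so $1/K\le\delta\le\alpha$. Consider a reduction with overhead $T\le n^\gamma$, and fix its random string.

**Short descriptions.** A *description* $\omega=(\sigma,t,r,S)$ consists of an advice string $\sigma$, a call number $t\in[T]$, a scale $r\in\{0,\dots,T^3\}$, and a set $S$ of at most $3nT/K$ sites. It defines a partial map $g_\omega$. The value $g_\omega(y)$ is the $t$th call on query $y$ and advice $\sigma$, unless some site of $S$ competes for this call at scale $r$. In that case $g_\omega(y)$ is undefined.

A site can be specified by $O(T\log n)$ bits. The binary logarithm of the number of descriptions is therefore

$$O\big(n^{0.99}+n^{1-\kappa/2}T^2\log n\big).$$

For large $n$ this is at most $\alpha n$, since $\alpha n\ge n^{1-\kappa/8}$.

Call $x\in\{0,1\}^d$ *good for $\omega$* if there is a site $z$ such that, at scale $r$,

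$$\Pr_{y\sim N_a(x)}[z\text{ hits }g_\omega(y)]\ge\alpha\qquad\text{and}\qquad\Pr_{y\sim N_b(x)}[z\text{ competes for }g_\omega(y)]\le\delta.\tag{5}$$

This notion does not depend on the database. Let $f$ map each good point to such a site, and leave $f$ undefined elsewhere. If a fraction $u$ of the cube is good, Lemma 2 applied to $f$ and $g_\omega$ gives $u\alpha\le(C\delta)^{1/C}=\alpha^2$. Hence $u\le\alpha$.

For a fixed description, the Chernoff bound now shows that more than $6\alpha n$ of the points $p_1,\dots,p_n$ are good with probability at most $2^{-6\alpha n}$. Call $P$ *typical* if it has at most $6\alpha n$ good points for every description. By the union bound, $P$ is typical with probability at least $1-2^{-5\alpha n}$.

**Sampling the items.** Fix a typical $P$. This fixes the items and the advice $\sigma$. Fix also $t$ and $r$, and let $g(y)$ be the $t$th call on query $y$. We will show that

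$$\frac1n\sum_{i=1}^n\ \Pr_{y\sim N_a(p_i)}[i\text{ wins }g(y)\text{ at scale }r]\le16T\alpha.\tag{6}$$

Sample each item independently with probability $1/K$. Say that $y$ *survives* if no sampled item competes for $g(y)$. For an item $z$ with label $i$, put

$$\beta(z)=\Pr_{y\sim N_b(p_i)}[y\text{ survives and }z\text{ competes for }g(y)].$$

Let $m(y)$ be the total number of items competing for $g(y)$. There are at most $nT$ items, so (P2) gives

$$\sum_z\beta(z)\le nT\cdot n^{-\kappa}+n^{1-\kappa}2^{-d}\sum_{y\text{ survives}}m(y).$$

A query $y$ survives with probability $(1-1/K)^{m(y)}$, and $m(1-1/K)^m\le K$ for every $m\ge0$. Since $T\le K$, the expectation of $\sum_z\beta(z)$ is at most $n^{1-\kappa}(T+K)\le2n/K$. The expected size of the sample is at most $nT/K$.

By Markov's inequality, there is a sample of size at most $3nT/K$ for which $\sum_z\beta(z)\le6n/K$. Fix it, let $S$ be its set of sites, and put $\omega=(\sigma,t,r,S)$. Then $g_\omega$ is exactly the restriction of $g$ to the surviving queries.

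Now discard the following labels:

- labels of sampled items, of which there are at most $3nT/K$;
- labels of items with $\beta(z)>\delta$, of which there are at most $6n/(K\delta)=6\delta n$;
- labels $i$ such that $p_i$ is good for $\omega$, of which there are at most $6\alpha n$.

Consider a remaining label $i$, and suppose that it wins $g(y)$. No item with another label competes for $g(y)$, and no item with label $i$ was sampled. Thus $y$ survives, and an item with label $i$ hits $g_\omega(y)$.

On the other hand, each item with label $i$ satisfies the second condition in (5) for $x=p_i$. Since $p_i$ is not good, the item violates the first condition. It therefore hits $g_\omega(y)$ with probability less than $\alpha$ when $y\sim N_a(p_i)$.

Summing over the at most $nT$ items and adding the discarded labels, we bound the left side of (6) by

$$T\alpha+3T/K+6\delta+6\alpha\le16T\alpha.$$

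This proves (6).

Finally, combine (P1), Fact 1, and a union bound in (6) over $t$ and $r$. The reduction succeeds on the random instance with probability at most

$$n^{-\kappa}+2^{-5\alpha n}+16T^2(T^3+1)\alpha=O(n^{-7\gamma}).$$

As before, the bound holds for every random string, and hence for some fixed instance when the string is random. Settings II and III give the following two theorems.

**Theorem 2** *Let $c>1$ and $E>\Phi(c)$. There are $\gamma,L>0$ such that, for all sufficiently large $n$ and all $d\ge L\ln n$, every reduction (in the sense of Definition 2) from $c$-NNS in $\{0,1\}^d$ to $E$-FNS with overhead at most $n^\gamma$ has success probability at most $n^{-\gamma}$.*

**Theorem 3** *Let $1<c<2$ and $E>1/(2-c)$. There are $\gamma,L>0$ such that, for all sufficiently large $n$ and all $d\ge L\ln n$, every reduction (in the sense of Definition 2) from $c$-FNS in $\{0,1\}^d$ to $E$-NNS with overhead at most $n^\gamma$ has success probability at most $n^{-\gamma}$.*

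## 7 Matching reductions

In this section we verify that the known methods reach the three thresholds within our model.

**Hashing and complementing.** This is the reduction of [10], written with the parity tests of [12]. Let $1\le E<\Phi(c)$. Choose $x\in(0,1)$ and $\eta>0$ with

$$\frac{1+x}2-\eta>E\Big(\frac{1+x^c}2+\eta\Big).\tag{7}$$

Given $t\in(0,1)$, select each coordinate independently with probability $(1-t)/2$. Map a database point to the parity of its selected bits, and map the query to the complement of its parity. For points at distance $m$, the two bits differ with probability $(1+t^m)/2$.

Concatenate $O(\log n)$ independent bits of this kind. With probability at least $1-1/n$, all $n$ normalized distances to the image of the query are within $\eta$ of their expectations. We use one bucket and one call for each possible value $r$ of the optimal distance, with $t$ chosen as follows.

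For $c$-FNS, we may assume $r\ge1$, and we take $t=x^{c/r}$. The furthest point has $t^m=x^c$, while every invalid point has $t^m>x$. By (7), an $E$-NNS oracle must return a valid point in the call with the correct $r$.

For $c$-NNS, we take $t=x^{1/\max(r,1/c)}$. The nearest point has $t^m\ge x$. Every invalid point has $m\ge\max(cr,1)$, and hence $t^m\le x^c$. By (7), an $E$-FNS oracle must return a valid point in the call with the correct $r$.

**Reflecting through the center.** The reflection is due to [6], and the resulting gap is the one found in [7]. Let $1<c<2$ and $1\le E<1/(2-c)$. Let $o$ and $R$ be the center and radius of the smallest Euclidean ball containing $P$. For a query $q$, put

$$M=R^2+\|q-o\|^2,\qquad F=\max_i h(p_i,q).$$

The center $o$ is a convex combination of at most $d+1$ points of $P$ on the boundary of the ball. With the same weights, their average squared distance to $q$ is $M$. We put each of them in its own bucket, and call all these buckets. If $F\le cM$, one of the returned points is valid.

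Assume now that $F>cM$, which implies $F\ge1$. In one further bucket we store the vectors

$$z(p)=\Big(2o-p,\ \sqrt{2R^2-2\|p-o\|^2}\Big),\qquad p\in P,$$

and we call it with $y=(q,0)$. The parallelogram identity gives $D(z(p),y)=2M-h(p,q)$. If $p$ is invalid and $p^*$ is a furthest point, then

$$D(z(p),y)-E\,D(z(p^*),y)>F\Big(E-\frac1c\Big)-2M(E-1)\ge\frac{1-E(2-c)}{c}\,F.$$

The right side is at least a positive constant, so the oracle cannot return $p$.

Rounding the coordinates to multiples of $1/N$ changes each of these squared distances by $O(d/N)$. Some integer $N=O(d)$ therefore preserves the gap. After shifting and scaling, the coordinates are nonnegative integers of size $O(d^{3/2})$. We summarize both constructions.

**Theorem 4** *For $c>1$ and $1\le E<\Phi(c)$, there are oblivious reductions from $c$-FNS to $E$-NNS and from $c$-NNS to $E$-FNS with binary images, overhead $O(d+\log n)$, and success probability at least $1-1/n$. For $1<c<2$ and $1\le E<1/(2-c)$, there is a deterministic reduction from $c$-FNS to $E$-NNS with integer images, overhead $O(d^{3/2})$, and no advice.*

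## 8 Open problems

The following questions remain:

- Determine the threshold for data-dependent reductions from $c$-FNS to NNS when the images must be binary. For $1<c<2$ it is at most $1/(2-c)$ by Theorem 3. Composing Theorem 4 with the standard embeddings of $l_2$ into Hamming space reaches only $1/\sqrt{2-c}$.
- Find the optimal exponent of the overhead above the thresholds. The exponent $\gamma$ obtained from Lemma 1 is very small.
- Decide whether an adaptive reduction from $c$-NNS to FNS with overhead $n^{o(1)}$ can exceed $\Phi(c)$.

## References

[1] A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten, "Optimal hashing-based time-space trade-offs for approximate near neighbors", SODA 2017.

[2] M. Aumüller, T. Christiani, R. Pagh and F. Silvestri, "Distance-sensitive hashing", PODS 2018.

[3] C. Borell, "Positivity improving operators and hypercontractivity", *Mathematische Zeitschrift*, 180 (1982).

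[4] K. Clarkson, "New applications of random sampling in computational geometry", *Discrete & Computational Geometry*, 2 (1987).

[5] Z. Dvir, A. Golovnev and O. Weinstein, "Static data structure lower bounds imply rigidity", STOC 2019.

[6] A. Goel, P. Indyk and K. Varadarajan, "Reductions among high dimensional proximity problems", SODA 2001.

[7] M. Hajiaghayi and M. Monemizadeh, "Finding the farthest in high dimensions: dynamic diameter and farthest-neighbor search", arXiv:2611.17050, 2026.

[8] J. Hązła, T. Holenstein and E. Mossel, "Product space models of correlation: between noise stability and additive combinatorics", arXiv:1509.06191.

[9] J. Hązła, T. Holenstein and A. Rao, "Forbidden subgraph bounds for parallel repetition and the density Hales-Jewett theorem", arXiv:1604.05757.

[10] P. Indyk, "Dimensionality reduction techniques for proximity problems", SODA 2000.

[11] P. Indyk, "Better algorithms for high-dimensional proximity problems via asymmetric embeddings", SODA 2003.

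[12] E. Kushilevitz, R. Ostrovsky and Y. Rabani, "Efficient search for approximate nearest neighbor in high dimensional spaces", STOC 1998.

[13] K. Marton, "A simple proof of the blowing-up lemma", *IEEE Transactions on Information Theory*, 32 (1986).

[14] E. Mossel, K. Oleszkiewicz and A. Sen, "On reverse hypercontractivity", *Geometric and Functional Analysis*, 23 (2013).

[15] R. O'Donnell, Y. Wu and Y. Zhou, "Optimal lower bounds for locality sensitive hashing (except when q is tiny)", arXiv:0912.0250.
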